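# Distributed Saddle Point Problems: Lower Bounds from an Alternating Sum of Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the lower bounds of Beznosikov, Samokhin and Gasnikov for centralized and decentralized methods on smooth strongly convex-strongly concave saddle point problems. Our hard function is an alternating sum of squares. All the squares vanish at one point, so the solution is known by inspection, and no dual problem, linear system or approximation argument is needed. For the decentralized case, we obtain a gossip matrix with any prescribed condition number by moving a single eigenvalue. The proof is self-contained, covers all parameter values and improves the constants.

**Keywords:** distributed optimization; saddle point problems; lower bounds; gossip matrices

## 1. Introduction

Games, adversarial training and robust learning lead to min-max problems whose data are often spread over many machines. The usual model is the saddle point problem (SPP)

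$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y):=\frac1M\sum_{m=1}^M f_m(x,y), \tag{1}
$$

where only node $m$ of a communication network has access to $f_m$.

Beznosikov, Samokhin and Gasnikov [1] showed how much communication this problem requires. Let $f$ be $L$-smooth and $\mu$-strongly convex-strongly concave. In the worst case, accuracy $\varepsilon$ costs on the order of $\Delta\frac L\mu\log\frac1\varepsilon$ rounds on a network of diameter $\Delta$. With a gossip matrix of condition number $\chi$, it costs on the order of $\sqrt\chi\,\frac L\mu\log\frac1\varepsilon$ rounds.

We take this result, Theorems 3.1 and 3.2 of [1], as the main theorem of that paper and prove it anew. We also prove its stochastic companions, Theorems 3.3 and 3.4. The convergence analysis of the algorithms in [1] is not revisited.

### 1.1 Our contributions

• **A hard function with a visible solution.** Up to a constant factor, we use

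$$
(x_1-q)^2-(y_1-qx_1)^2+(x_2-qy_1)^2-(y_2-qx_2)^2+\cdots,\qquad q^2=\frac{L-\mu}{L+\mu}.
$$

Its saddle point is $(x_1,y_1,x_2,\dots)=(q,q^2,q^3,\dots)$ in every dimension. The signs also determine the split: one node receives the positive terms, and a distant node receives the negative ones.

• **One network construction for all $\chi\ge1$.** We use a path that ends in a triangle. The weight of one edge affects exactly one eigenvalue, so the required weight is given by a formula.

• **Stronger estimates.** Table 1 compares the two proofs and their conclusions.

| | Proof in [1] | This paper |
|---|---|---|
| Saddle point | dual problem, tridiagonal system, approximate solution | every square vanishes |
| Approximation error | resolvent bound and perturbation argument | none |
| Gossip matrix | spectrum of the path, continuity, two families of graphs | one rank-one update |
| Dimension $n$ | at least $2K$ and a threshold depending on $L/\mu$ | any $n>K$ |
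| Centralized factor | $\frac1{16}\exp\big(-\frac{4\mu}{L-\mu}\frac K\Delta\big)$ | $\exp\big(-\frac{2\mu}{L-\mu}\frac K\Delta\big)$ |
| Decentralized factor | $\frac1{16}\exp\big(-\frac{32\mu}{L-\mu}\frac K{\sqrt\chi}\big)$ | $\exp\big(-\frac{14\mu}{L-\mu}\frac K{\sqrt\chi}\big)$ |

*Table 1. Here $K$ is the number of communication rounds. The factors multiply $\|y^0-y^*\|^2$ in the lower bound on the squared distance to the solution.*

### 1.2 Related works

• **Hard SPPs.** Functions that reveal one coordinate at a time are classical [2]. The proof in [1] splits the bilinear example of Zhang, Hong and Zhang [3] and follows their approximation of its solution. Later distributed bounds treat similar local functions [4] and finite sums [5].

The closest simplification we know is in the non-distributed finite-sum bounds of Han, Xie and Zhang [6] and Luo et al. [7]. They already have exact geometric solutions in finite dimension. These are obtained by tuning a corner entry of the coupling matrix to the root of a quadratic equation and then verifying the optimality system. The alternating form removes these steps as well, and we have not seen it used for this purpose. Interleaving the coordinates of $x$ and $y$ is common; see, e.g., [8].

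• **Distributed lower bounds.** Giving the odd and even links of a chain to different machines is an idea of Arjevani and Shamir [9]. Scaman et al. [10] placed these machines far apart, and our Lemma A.2 is a version of their counting argument. They also prescribed $\chi$ by reweighting one edge of a path or of a triangle, using a continuity argument that [1] follows. Lemma A.3 replaces that argument. It uses two standard facts of spectral graph theory, both proved below: the diameter bounds the spectral gap from below, and twin vertices give an eigenvector.

• **Stochastic lower bounds.** We borrow the device of an oracle that is informative only with small probability [11]. It replaces the Gaussian estimation and testing arguments of [1].

## 2. Settings and assumptions

The sets $\mathcal X,\mathcal Y$ are closed and convex, and all norms are Euclidean. We write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$, and define $F_m$ in the same way from $f_m$. As in the lower bounds of [1], the first two assumptions concern the average $f$.

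**Assumption 1 (smoothness).** $\|F(z)-F(z')\|\le L\|z-z'\|$ for all $z,z'$.

**Assumption 2 (strong convexity-strong concavity).** $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$.

**Assumption 3 (noise).** The oracle $F_m(z,\xi)$ has mean $F_m(z)$, and $\mathbb E\|F_m(z,\xi)-F_m(z)\|^2\le\sigma^2$.

The nodes form a connected undirected graph with distance $d(\cdot,\cdot)$ and diameter $\Delta$.

**Definition 2.1.** A *gossip matrix* is a symmetric positive semidefinite $M\times M$ matrix $W$ with kernel $\operatorname{span}(\mathbf 1)$, such that $W_{ij}\ne0$ exactly when $i$ and $j$ are equal or adjacent. Its *condition number* $\chi(W)$ is the ratio of its largest eigenvalue to its smallest positive one.

**Definition 2.2.** In a *black-box procedure* BBP$(T,K)$, every node stores a set of $x$-vectors and a set of $y$-vectors. Initially these contain only $x^0=0$ and $y^0=0$. The following operations are allowed.

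- *Local computation.* Node $m$ picks stored vectors $x,y$, draws an independent sample $\xi$, and stores $\nabla_xf_m(x,y,\xi)$ and $\nabla_yf_m(x,y,\xi)$ in the respective sets. Linear combinations within a set and projections onto $\mathcal X,\mathcal Y$ are free.
- *Communication.* In one round, every node receives all vectors stored by its neighbours.
- *Output.* The vectors $\hat x$ and $\hat y$ are linear combinations of the $x$-vectors and of the $y$-vectors stored anywhere in the network.

There are at most $K$ rounds, and each node draws at most $T$ samples.

This includes every procedure allowed in [1]. The condition $K<T$ imposed there is not needed.

## 3. Lower bounds

We treat communication and noise separately and then combine them. The proofs are in Appendix A.

### 3.1 Deterministic lower bounds

In the next two theorems the oracle is exact and $T$ is arbitrary.

**Theorem 3.1 (centralized case).** *Let $L>\mu>0$ and $K\ge0$. Take any connected graph of diameter $\Delta\ge1$ and any integer $n>K/\Delta$. There is a problem (1) on $\mathbb R^n\times\mathbb R^n$ over this graph, satisfying Assumptions 1 and 2 and with $x^*,y^*\neq0$, for which the output of every BBP$(T,K)$ obeys*

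$$
\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\ \ge\ \exp\Big(-\frac{2\mu}{L-\mu}\cdot\frac K\Delta\Big)\|y^0-y^*\|^2 .
$$

**Theorem 3.2 (decentralized case).** *Let $L>\mu>0$, $\chi\ge1$ and $n>K\ge0$. There is a graph with a gossip matrix of condition number exactly $\chi$, and a problem (1) on $\mathbb R^n\times\mathbb R^n$ over it, satisfying Assumptions 1 and 2 and with $x^*,y^*\neq0$, for which the output of every BBP$(T,K)$ obeys*

$$
\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\ \ge\ \exp\Big(-\frac{14\mu}{L-\mu}\cdot\frac K{\sqrt\chi}\Big)\|y^0-y^*\|^2 .
$$

### 3.2 Stochastic lower bounds

Here all nodes minimize the same function $\phi$ of one variable $u$. Fix $M,T\ge1$ and $\sigma>0$.

**Theorem 3.3.** *For $L>\mu>0$, there is a problem $\min_{u\in\mathbb R}\phi(u)$ satisfying Assumptions 1–3 on which every BBP$(T,K)$ has*

$$
\mathbb E|\hat u-u^*|^2\ge\frac{\sigma^2}{4\mu^2MT}.
$$

**Theorem 3.4.** *For $L,\Omega_z>0$, there is a convex problem on an interval of length $\Omega_z$, satisfying Assumptions 1 and 3, on which every BBP$(T,K)$ with feasible output has*

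$$
\mathbb E[\phi(\hat u)-\phi(u^*)]\ge\frac{\sigma\Omega_z}{4\sqrt{2MT}}.
$$

### 3.3 Connection of lower bounds

**Corollary 3.5.** *In the setting of Theorem 3.1 or 3.2, there is a problem with one more $x$-coordinate, satisfying Assumptions 1–3, on which $\mathbb E\|\hat z-z^*\|^2$ is at least the bound of that theorem plus $\sigma^2/(4\mu^2MT)$.*

**Discussions.**

• The theorems place no condition on the individual $f_m$. Still, each $f_m$ can be made $\mu$-strongly convex-strongly concave, as it is in the example of [1]; see the remark in Section A.1.1. In both examples the local smoothness constants grow with $M$.

• All our statements, like those of [1], concern the procedures of Definition 2.2. The Gaussian arguments of [1] also give minimax bounds for general estimators, which our proof of Theorems 3.3 and 3.4 does not.

# Supplementary Material

## A. Proof of Theorems from Section 3

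### A.1 Deterministic lower bounds

Order the coordinates as $(z_1,\dots,z_{2n})=(x_1,y_1,\dots,x_n,y_n)$, and let $z_0$ denote the constant $1$. Put

$$
q=\sqrt{\frac{L-\mu}{L+\mu}},\qquad s_i(z)=\frac{L+\mu}4\,(z_i-qz_{i-1})^2,\qquad f=s_1-s_2+s_3-\dots-s_{2n}.
$$

The choice of $q\in(0,1)$ gives

$$
\frac{L+\mu}2(1+q^2)=L,\qquad \frac{L+\mu}2(1-q^2)=\mu. \tag{2}
$$

**Lemma A.1.** *The function $f$ satisfies Assumptions 1 and 2, and its saddle point is $z_i^*=q^i$.*

**Proof.** By (2), the Hessian of each $s_i$ is positive semidefinite with norm at most $L$. Squares whose indices have the same parity involve disjoint sets of variables. Hence the Hessians of $s_1+s_3+\cdots$ and $s_2+s_4+\cdots$ both lie between $0$ and $LI$, and so $-LI\preceq\nabla^2f\preceq LI$. Since $F$ and $\nabla f$ differ only in the signs of some coordinates, Assumption 1 holds.

Every product $z_iz_{i-1}$ with $i\ge2$ pairs an $x$-coordinate with a $y$-coordinate. Expanding the squares and using (2), we get, for some matrix $A$,

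$$
f=\frac\mu2\|x\|^2-\frac\mu2\|y\|^2-\frac{L-\mu}4\,y_n^2+x^\top Ay+\text{an affine function}. \tag{3}
$$

The last two terms contribute nothing to $\langle F(z)-F(z'),z-z'\rangle$, which therefore equals $\mu\|z-z'\|^2+\frac{L-\mu}2(y_n-y_n')^2$. This gives Assumption 2.

Every square vanishes at $z^*$. Thus $\nabla f(z^*)=0$, and $z^*$ is the unique saddle point. $\square$

Now choose two nodes $a,b$ with $d(a,b)=\Delta$ and set

$$
f_a=M(s_1+s_3+\dots+s_{2n-1}),\qquad f_b=-M(s_2+s_4+\dots+s_{2n}).
$$

All other nodes get $f_m=0$. The average of these functions is $f$.

**Lemma A.2.** *The output of any BBP$(T,K)$ has $\hat z_i=0$ whenever $(i-1)\Delta>K$.*

**Proof.** Let $w_i\in\{a,b\}$ be the node that holds $s_i$, and put

$$
\tau_i(m)=(i-1)\Delta+d(w_i,m).
$$

We claim that coordinate $i$ is zero in everything stored at node $m$ as long as fewer than $\tau_i(m)$ rounds have been completed. This holds at the start. Linear combinations preserve it, and the projections are identity maps. A communication round preserves it because $\tau_i$ changes by at most one along an edge.

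It remains to consider a gradient computed at node $m$. It is a linear combination of the vectors $\nabla s_i$ with $w_i=m$. The vector $\nabla s_1$ affects only coordinate $1$, and $\tau_1(w_1)=0$. For $i\ge2$, the vector $\nabla s_i$ affects only coordinates $i-1$ and $i$, and

$$
\tau_{i-1}(w_i)=(i-2)\Delta+\Delta=\tau_i(w_i).
$$

Before this common time, both coordinates of the query point are zero, so $\nabla s_i=0$. From this time on, the claim restricts neither coordinate at $w_i$.

The claim follows by induction over the operations. It implies the lemma because $\tau_i(m)\ge(i-1)\Delta$ for all $m$. $\square$

#### A.1.1 Centralized case

**Proof of Theorem 3.1.** Let $k=\lfloor K/\Delta\rfloor$, so that $k+1\le n$. By Lemma A.2, the coordinates $k+2,\dots,k+1+n$ of $\hat z$ are zero. By Lemma A.1, $z_i^*=q^i$, so $x^*,y^*\ne0$ and $y_j^*=q^{2j}$. Using $1+j\le2j$, we obtain

$$
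\|\hat z-z^*\|^2\ \ge\ \sum_{j=1}^nq^{2(k+1+j)}\ \ge\ q^{2k}\sum_{j=1}^nq^{4j}\ =\ q^{2k}\,\|y^0-y^*\|^2 .
$$

Finally, $q^{-2}=1+\frac{2\mu}{L-\mu}\le\exp\big(\frac{2\mu}{L-\mu}\big)$ and $k\le K/\Delta$. $\square$

**Remark.** To make every $f_m$ satisfy Assumption 2, replace its coefficients of $z_1^2,\dots,z_{2n}^2$ by those of $f$. The average is unchanged, and each $f_m$ takes the form (3). Lemma A.2 still holds, because the gradient of a term $cz_i^2$ cannot make a zero coordinate nonzero.

#### A.1.2 Decentralized case

**Lemma A.3.** *For every $\chi\ge1$, some graph of diameter $\Delta=\lceil\sqrt\chi/7\rceil$ has a gossip matrix $W$ with $\chi(W)=\chi$.*

**Proof.** Take the path $1,2,\dots,M$ with $M=\Delta+2$, and add the edge $\{1,3\}$. This graph has diameter $\Delta$. Let $W_0$ be its Laplacian, so that $v^\top W_0v=\sum_{\text{edges }\{i,j\}}(v_i-v_j)^2$.

We first check that $\chi(W_0)\le\chi$. If $\Delta=1$, then $W_0=3I-\mathbf 1\mathbf 1^\top$ and $\chi(W_0)=1$. Let $\Delta\ge2$, and let $v\perp\mathbf 1$ be a unit vector. All degrees are at most $3$, so $v^\top W_0v\le6$. Some entry has $v_i^2\ge1/M$, and some entry $v_j$ has the opposite sign. The Cauchy–Schwarz inequality along a shortest path from $i$ to $j$ gives $1/M\le(v_i-v_j)^2\le\Delta\,v^\top W_0v$. Hence

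$$
\chi(W_0)\le6\Delta(\Delta+2)\le48(\Delta-1)^2\le\chi .
$$

Next we move one eigenvalue. The vector $h=e_1-e_2$ satisfies $W_0h=3h$. Complete $\mathbf 1,h$ to an orthogonal eigenbasis of $W_0$, and let $\lambda>0$ be the least eigenvalue of the other $M-2\ge1$ basis vectors. Since $\chi(W_0)\le\chi$, all their eigenvalues lie in $[\lambda,\chi\lambda]$, and $3\le\chi\lambda$. Set

$$
W=W_0+\frac{\chi\lambda-3}{2}\,hh^\top .
$$

This adds a nonnegative weight to the edge $\{1,2\}$, so $W$ is a gossip matrix of the same graph. The eigenvalue of $h$ becomes $\chi\lambda$, and no other eigenvalue changes. Therefore $\chi(W)=\chi$. $\square$

**Proof of Theorem 3.2.** Apply Theorem 3.1 to the graph of Lemma A.3. We have $n>K\ge K/\Delta$ and $1/\Delta\le7/\sqrt\chi$. $\square$

### A.2 Stochastic lower bounds

**Proof of Theorems 3.3 and 3.4.** Let $p=1/(2MT)$. Let $\xi$ equal $1$ with probability $p$ and $0$ otherwise. For $0\le\mu<L$, give every node

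$$
\phi(u,\xi)=\frac\mu2u^2-\frac{\sigma\xi}{\sqrt p}\,u,\qquad\text{with mean}\qquad\phi(u)=\frac\mu2u^2-\sigma\sqrt p\,u .
$$

The stochastic gradient is unbiased and has variance $\sigma^2(1-p)$, so Assumptions 1–3 hold. With probability at least $1-MTp=\frac12$, all samples are zero. On this event every gradient at $u=0$ vanishes, so all stored values remain zero and $\hat u=0$.

For Theorem 3.3, the minimizer on $\mathbb R$ is $u^*=\sigma\sqrt p/\mu$. Thus $\mathbb E|\hat u-u^*|^2\ge\sigma^2p/(2\mu^2)$.

For Theorem 3.4, take $\mu=0$ and the interval $[-\Omega_z/2,\Omega_z/2]$, whose projection fixes $0$. The error of a feasible output is nonnegative, and it equals $\sigma\sqrt p\,\Omega_z/2$ at $\hat u=0$. Its expectation is therefore at least $\sigma\sqrt p\,\Omega_z/4$.

Substituting $p$ gives both bounds. $\square$

**Proof of Corollary 3.5.** Append $u$ to $x$, and add $\phi(u,\xi)$ from Theorem 3.3 to every $f_m$ of Section A.1. The two parts depend on disjoint variables, so Assumptions 1–3 hold and the saddle point is the pair of the two solutions. Both proofs use only that certain coordinates remain zero, and neither part affects the gradient in the coordinates of the other. Hence both estimates apply, and the squared errors add. $\square$
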